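# Sharp Convergence Rates of the Augmented Lagrangian Method for Instantaneously Constrained Reinforcement Learning Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider discounted reinforcement learning with constraints that must hold in expectation at every time step. Li, Fridovich-Keil, Sojoudi and Tomlin showed that an augmented Lagrangian surrogate recovers the optimal value as its penalty coefficient $\rho$ grows. Their result gives no rate, and it assumes that one cumulative constraint implies all the instantaneous ones and that an optimal policy is pathwise safe. We remove both assumptions by penalizing the violation of the expected constraint, and we determine the rate. On every finite MDP with a Slater margin, the error is $O(1/\log\rho)$. On general state spaces with a margin and a recovery controller, it is of order $1/\rho$, $(\log\rho)/\rho$ or $\rho^{-\alpha}$, with an explicit transition point and exponent. All four rates have matching lower bounds, and without a margin convergence can be arbitrarily slow. We also find the threshold on the discount factor above which one time-invariant multiplier enforces all the constraints exactly.**

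## I. Introduction

Safety requirements in reinforcement learning (RL) often concern each moment separately. A limit on the probability of being in a hazardous region, for instance, cannot be exceeded today and compensated tomorrow. Over an infinite horizon this gives infinitely many constraints, and a discounted penalty sees the late ones only faintly. How large the penalty must be is therefore not answered by the theory for finitely many constraints.

That theory is well developed. Constrained Markov Decision Processes (CMDPs) have no duality gap under Slater's condition [2], [3]. For them, Lu et al. [4] prove last-iterate rates for an augmented Lagrangian method, and Ding et al. [5] study its exactness. For pathwise safety, Massiani et al. [6] show that a finite failure penalty is exact when the time to failure is bounded. Constraints on the expectation at each time appear in finite-horizon planning [7] and, with time-dependent multipliers, in fluid relaxations of resource allocation [8]. Infinite sequences of prices are also classical in optimal growth theory [9], [10], where expansibility conditions play a role similar to that of our recovery assumption.

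The closest work is that of Li et al. [1], on the Instantaneously Constrained RL (ICRL) problem. Their Proposition 3 states that the return of a maximizer of their surrogate tends to the optimal value as $\rho\to\infty$. They assume that every policy satisfying the cumulative constraint satisfies each instantaneous one, which reduces ICRL to a CMDP. They also assume that an optimal policy satisfies the constraints pathwise.

We treat ICRL without these two assumptions. To our knowledge, the rates below are the first for a discounted penalty in this problem. They rest on two constructions. The first extends a policy that is safe for $T$ steps, in any finite MDP, to one whose violation is $O(1/T)$ forever. The second repairs an infeasible policy by switching to a recovery controller at a suitably distributed random time.

Section II states the problem. Section III introduces the surrogate and treats duality and exactness. Section IV contains the main result, Section V shows that it is sharp, and Section VI concludes. Proofs are in the Appendix.

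## II. From Pathwise to Expected Violations

Consider an MDP with Borel state and action spaces $\mathcal Z,\mathcal A$, transition kernel $p_z$, initial law $p_0$ and discount factor $\gamma\in(0,1)$. The reward $r:\mathcal Z\times\mathcal A\to[0,1]$ and the constraint function $g:\mathcal Z\times\mathcal A\to[-\bar g,\bar g]^m$ are measurable. The MDP is *finite* if $\mathcal Z$ and $\mathcal A$ are finite. Put $H=1/(1-\gamma)$ and

$$J(\pi)=\mathbb E\Big[\sum_{t\ge0}\gamma^t r(z_t,a_t)\Big|\pi\Big],\qquad G_t(\pi)=\mathbb E[g(z_t,a_t)|\pi],\qquad v_t(\pi)=\max_i\mathrm{Relu}(G_{t,i}(\pi)),$$

where $\mathrm{Relu}(x)=\max\{x,0\}$. Inequalities involving vectors are componentwise.

Policies may be randomized and may depend on time and history. Drawing a policy at random at time zero gives a *mixture*, and $J$ and $G_t$ are affine under mixtures. Every policy or mixture has the same state-action law at each time as some time-dependent Markov policy [11].

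**Problem 1** (ICRL)**.** *Assume that a feasible policy exists. Find*

$$p^*=\sup\{J(\pi):\ G_t(\pi)\le0\ \text{ for all }t\ge0\}.$$

The surrogate of [1] subtracts a nonnegative multiple of $\mathrm{Relu}(g)$ and the term $\frac\rho2\mathrm{Relu}(g)^2$ from the reward, inside the expectation. It cannot solve Problem 1 in general.

**Example 1.** *Take one state and two actions, with $(r,g)=(1,1)$ and $(r,g)=(0,-1)$. Uniform randomization is optimal, so $p^*=H/2$. For $\rho>2$, the maximizer of the surrogate of [1] always takes the second action and earns $0$.* ■

To dispense with pathwise safety, we therefore take the expectation before applying Relu.

## III. Surrogate Function and Duality

Fix a penalty discount factor $\beta\in[\gamma,1)$. The choice in [1] is $\beta=\gamma$. For $\lambda,\rho\ge0$, define

$$R(\pi,\lambda,\rho)=J(\pi)-\sum_{t\ge0}\beta^t\Big(\lambda v_t(\pi)+\frac\rho2v_t(\pi)^2\Big),\qquad d(\lambda,\rho)=\sup_\pi R(\pi,\lambda,\rho).\tag{1}$$

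Our $\lambda$ has the opposite sign to that of [1]. We call $\pi$ an *$\eta$-maximizer* if $R(\pi,\lambda,\rho)\ge d(\lambda,\rho)-\eta$, and a *maximizer* if this holds with $\eta=0$. Every maximizer satisfies

$$J(\pi)\ge d(\lambda,\rho)\ge p^*.\tag{2}$$

For a summable sequence $\nu=(\nu_t)$ in $\mathbb R^m_+$, let

$$q(\nu)=\sup_\pi\Big[J(\pi)-\sum_t\nu_t^\top G_t(\pi)\Big],\qquad D^*=\inf_\nu q(\nu)\ge p^*.$$

We begin with the classical link between penalties and duality (see [12]), adapted to this setting.

**Proposition 1.** *As $\lambda+\rho\to\infty$, both $d(\lambda,\rho)$ and the return of any maximizer tend to $D^*$. In a finite MDP, maximizers exist and $D^*=p^*$.*

Thus the convergence asserted in [1, Proposition 3] holds for (1) exactly when there is no duality gap. For rates we need more structure.

**Assumption 1** (Margin)**.** *There are $\xi>0$ and a policy $\bar\pi$ with $G_t(\bar\pi)\le-\xi$ for all $t$.*

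**Assumption 2** (Recovery)**.** *There is a nonincreasing sequence $(b_k)_{k\ge0}$, with $b_0>0$ and finite limit $b_\infty<0$, such that the following holds. For every policy $\pi$ and time $s$, some policy $\pi^{[s]}$ has the same state-action laws as $\pi$ before time $s$ and satisfies $G_{s+k}(\pi^{[s]})\le b_k$ for all $k\ge0$.*

Assumption 2 holds if a backup controller restores a uniform margin within a bounded time from any state. The controller may violate the constraints in the meantime. Since

$$(1-x)\sum_{k\ge0}b_kx^k=b_0-\sum_{k\ge1}(b_{k-1}-b_k)x^k\tag{3}$$

decreases strictly from $b_0$ to $b_\infty$ on $[0,1)$, there is a unique $\theta\in(0,1)$ with

$$\sum_{k\ge0}b_k\theta^k=0.\tag{4}$$

For example, if $b_k=1$ for $k<N$ and $b_k=-\xi$ afterwards, then $\theta=(1+\xi)^{-1/N}$. Define

$$\sigma=\frac{b_0(1-\theta)}{\theta},\qquad\kappa=\max\Big\{1,\frac{|b_\infty|}{\xi}\Big\},\qquad w_t=H\Big(\kappa\theta^t+(1-\theta)\sum_{s=0}^{t-1}\theta^{t-1-s}\gamma^s\Big).$$

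The next result bounds what a policy can gain from a violation at each time.

**Proposition 2.** *Under Assumptions 1 and 2, for every policy $\pi$ there is a feasible policy $\hat\pi$ with*

$$J(\pi)-J(\hat\pi)\le Q(\pi):=\sum_{t\ge0}w_t\min\{1,v_t(\pi)/\sigma\}.\tag{5}$$

*Moreover, $q(\nu)=p^*$ for some $\nu$ with $\|\nu_t\|_1\le w_t/\sigma$ for all $t$.*

These multipliers vary with time. When $\beta>\theta$, the single number $\lambda$ in (1) can replace them.

**Proposition 3.** *Suppose that Assumptions 1 and 2 hold and that $\beta>\theta$. Let*

$$\Lambda=\frac H\sigma\Big(\kappa+\frac{1-\theta}{\beta-\theta}\Big).$$

*If $\lambda>\Lambda$ and $\rho\ge0$, then $d(\lambda,\rho)=p^*$ and the maximizers are exactly the optimal policies of Problem 1. For all $\lambda\ge0$ and $\rho>0$, every maximizer satisfies*

$$\sup_{t\ge0}v_t(\pi)\le\mathrm{Relu}(\Lambda-\lambda)/\rho.$$

The iteration of [1] carries over to the new surrogate.

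> **Algorithm 1.** Choose $c_\rho>1$, $\ell\ge0$ and $\rho^{(0)}>0$, and set $\lambda^{(0)}=0$. For $k=0,1,\dots$:
>
> 1. Find a maximizer $\pi_k$ of $R(\cdot,\lambda^{(k)},\rho^{(k)})$.
> 2. Set $\lambda^{(k+1)}=\lambda^{(k)}+\ell\sum_t\beta^tv_t(\pi_k)$.
> 3. Set $\rho^{(k+1)}=c_\rho\rho^{(k)}$.

**Remark 1.** *Unlike the surrogate of [1], the function (1) is not the return of a stationary reward. It is concave in the sequence of state-action laws, so step 1 is a time-dependent RL problem with concave utility, of the kind studied in [4], [13].*

## IV. Convergence Analysis

We now state the main result. A finite MDP is *communicating* if every state can be reached from every other state under some policy.

**Proposition 4.** *Suppose that Assumption 1 holds. Let $\lambda\ge0$, $\rho\ge2$ and $\eta\in[0,1]$, and let $\pi$ be an $\eta$-maximizer.*

*(a) In every finite MDP,*

$$-\eta\le J(\pi)-p^*\le\frac{C}{\ln\rho},$$

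*where $C$ depends only on $p_z,\bar g,\xi,\gamma,\beta$.*

*(b) In every Borel MDP satisfying Assumption 2,*

$$-\eta\le J(\pi)-p^*\le C\,e(\rho)+\eta,$$

*where $C$ depends only on $(b_k),\xi,\gamma,\beta$, and*

$$e(\rho)=\begin{cases}\rho^{-1}&\text{if }\beta>\theta^2,\\ \rho^{-1}\ln\rho&\text{if }\beta=\theta^2,\\ \rho^{-\alpha}&\text{if }\beta<\theta^2,\end{cases}\qquad\alpha=\frac{\ln(1/\theta)}{\ln(\theta/\beta)}.$$

*(c) Every finite communicating MDP with Assumption 1 satisfies Assumption 2, so (b) applies to it.*

Part (a) requires no mixing, aperiodicity or communication. The constant in (b) does not otherwise depend on the state space, the action space or the number of constraints. In both cases the proof converts $\pi$ into an exactly feasible policy with an error of the same order.

**Remark 2.** *The bounds are uniform in $\lambda$. The value error of the $k$-th iterate of Algorithm 1 is therefore $O(1/k)$ in case (a), and it decays geometrically in case (b). If $\beta>\theta$, Proposition 3 shows that the largest violation over all times also decays geometrically.*

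## V. Worst-Case Examples

All the examples have a single constraint function. By (2), a lower bound on $d(\lambda,\rho)-p^*$ also bounds the error of every maximizer from below.

**Proposition 5.** *Fix $0<\gamma\le\beta<1$.*

*(a) There is a four-state MDP satisfying Assumption 1, and a constant $c>0$, such that $d(\lambda,\rho)-p^*\ge c/\ln\rho$ for all large $\rho$ and all $\lambda\le\rho$.*

*(b) Fix any $\xi$ and $(b_k)$ as in Assumptions 1 and 2. There is $c>0$ such that, for each large $\rho$, some MDP satisfying both assumptions with these data has $d(0,\rho)-p^*\ge c\,e(\rho)$. It is countable, and it can be taken finite if $(b_k)$ is eventually constant.*

*(c) For each $\theta\in(\beta,1)$ there is a three-state MDP satisfying both assumptions with this $\theta$, and a constant $c>0$, such that every maximizer has $\sup_tv_t(\pi)\ge c$ whenever $\lambda+\rho>0$.*

*(d) For every function $\varepsilon(\rho)\to0$ there is a six-state MDP in which some policy has $G_t<0$ for all $t$, yet $d(\rho,\rho)-p^*>\varepsilon(\rho)$ for arbitrarily large $\rho$.*

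Parts (a) and (b) match Proposition 4. Since $\lambda^{(k)}=O(k)$, part (a) also shows that the $O(1/k)$ rate of Algorithm 1 is attained. Part (c) shows that the threshold in Proposition 3 cannot be lowered: below it, the value converges, but increasing the penalty may only postpone a violation of fixed size. Part (d) shows that strict feasibility at each time cannot replace a uniform margin.

## VI. Conclusion

Exchanging the order of Relu and expectation makes the augmented Lagrangian surrogate valid for ICRL problems that do not reduce to a CMDP. We obtained its worst-case rate for finite MDPs with a margin and for general MDPs with a margin and a recovery controller, along with a sharp threshold for exactness. The analysis concerns unrestricted, time-dependent policies. It does not address parametrized policy classes or the cost of the inner maximization.

## Appendix

### A. Duality and exactness

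Fan's minimax theorem [14] states that $\sup_x\min_yf=\min_y\sup_xf$ if $f$ is concave in $x$ on a convex set, and convex and continuous in $y$ on a compact convex set. Let $u_t\ge0$ be summable. The set $\{\nu\ge0:\|\nu_t\|_1\le u_t\text{ for all }t\}$ is compact and convex in the product topology. The function $J(\pi)-\sum_t\nu_t^\top G_t(\pi)$ is continuous and affine on this set, and it is affine under mixtures. Hence

$$\sup_\pi\Big[J(\pi)-\sum_tu_tv_t(\pi)\Big]=\min\{q(\nu):\ \nu\ge0,\ \|\nu_t\|_1\le u_t\text{ for all }t\}.\tag{6}$$

Also, since $0\le J\le H$ and $d\ge0$, every $1$-maximizer satisfies

$$\lambda v_t+\tfrac\rho2v_t^2\le(H+1)\beta^{-t}\quad\text{for all }t.\tag{7}$$

*Proof of Proposition 1.* As $v_t\le\bar g$, applying (6) with $u_t=\beta^t(\lambda+\rho\bar g/2)$ gives $d(\lambda,\rho)\ge D^*$. Conversely, for each fixed $\nu$,

$$R(\pi,\lambda,\rho)\le J(\pi)\le q(\nu)+\sum_t\|\nu_t\|_1v_t(\pi).$$

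By (7) and dominated convergence, the last sum tends to zero as $\lambda+\rho\to\infty$, uniformly over $1$-maximizers. Taking the infimum over $\nu$ and using (2) proves both limits.

In a finite MDP, the attainable sequences of state-action laws form a compact set in the product topology, on which $J$, $v_t$ and $R$ are continuous. So maximizers exist. By (7), any limit point of maximizers as $\rho\to\infty$ is feasible, and its return is $D^*$. Hence $p^*\ge D^*$. □

For the next two proofs, fix a policy $\pi$. For $T\ge0$, let $M_T$ be the measure on policies that gives weight $\kappa\theta^T$ to $\bar\pi$ and weight $(1-\theta)\theta^{T-1-s}$ to $\pi^{[s]}$, for $0\le s<T$.

**Lemma 1.** *The total mass of $M_T$ lies in $[1,\kappa]$, and*

$$\int\big(J(\pi)-J\big)\,dM_T\le w_T,\qquad\int G_t\,dM_T\le\begin{cases}v_t(\pi)&\text{if }t<T,\\-\sigma&\text{if }t\ge T.\end{cases}$$

*Proof.* The mass is $1+(\kappa-1)\theta^T$. The first inequality follows from $J(\pi)-J(\bar\pi)\le H$ and $J(\pi)-J(\pi^{[s]})\le H\gamma^s$.

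Put $f_s=(1-\theta)\theta^{T-1-s}$ for all integers $s<T$, including negative ones. Then $\sum_{s<0}f_s=\theta^T$, so the contribution of $\bar\pi$ to $\int G_t\,dM_T$ is at most

$$-\kappa\xi\theta^T\le b_\infty\theta^T\le\sum_{s<0}f_sb_{t-s}.$$

Consequently,

$$\int G_t\,dM_T\le\sum_{s\le\min\{t,T-1\}}f_sb_{t-s}+v_t(\pi)\sum_{t<s<T}f_s.$$

If $t<T$, the first sum is $f_t\sum_k\theta^kb_k=0$, and the second term is at most $v_t(\pi)$. If $t\ge T$, the second term vanishes. By monotonicity of $(b_k)$ and (4), the first is then at most $(1-\theta)\sum_{k\ge1}\theta^{k-1}b_k=-\sigma$. □

*Proof of Proposition 2.* Write $v_t=v_t(\pi)$. Let $T\in\{0,1,\dots,\infty\}$ be random, with

$$\mathbb P(T\le t)=\min\Big\{1,\ \max_{s\le t}v_s/\sigma\Big\}.$$

Then $\mathbb P(T=t)\le\min\{1,v_t/\sigma\}$. Let $M_\infty$ be the unit mass at $\pi$, and let $M=\mathbb E[M_T]$. Lemma 1 gives

$$\int G_t\,dM\le\mathbb P(T>t)\,v_t-\sigma\,\mathbb P(T\le t)\le0,$$

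because either $\mathbb P(T>t)=0$ or $\sigma\mathbb P(T\le t)\ge v_t$. It also gives $\int(J(\pi)-J)\,dM\le Q(\pi)$. The mass of $M$ is at least one, so normalizing $M$ yields a feasible mixture $\hat\pi$ satisfying (5).

It follows that the left side of (6), with $u_t=w_t/\sigma$, is at most $p^*$. Weak duality completes the proof. □

*Proof of Proposition 3.* Since $\gamma\le\beta$ and $\theta<\beta$, we have $\sum_{s=0}^{t-1}\theta^{t-1-s}\gamma^s\le\beta^t/(\beta-\theta)$. Thus $w_t/\sigma\le\Lambda\beta^t$, and (5) gives

$$R(\pi,\lambda,\rho)\le p^*-(\lambda-\Lambda)\sum_t\beta^tv_t(\pi).$$

Together with $d\ge p^*$, this proves the first claim.

Now let $\pi$ be a maximizer with $v_T(\pi)>0$, and let $W$ be the mass of $M_T$. Mix $\pi$ with $M_T/W$, giving the latter a small weight $\epsilon$. By Lemma 1, no $v_t$ increases, $v_T$ decreases by at least $\epsilon\sigma/W$, and $J$ decreases by at most $\epsilon w_T/W$. Letting $\epsilon\downarrow0$, maximality gives

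$$\beta^T\big(\lambda+\rho v_T(\pi)\big)\sigma\le w_T.$$

Hence $\lambda+\rho v_T(\pi)\le\Lambda$. □

### B. Extending a finite trajectory

In this subsection the MDP is finite, and vectors carry the $\ell^1$ norm. For $x\in\mathbb R^{\mathcal Z\times\mathcal A}$, put

$$Sx(z)=\sum_ax(z,a),\qquad Px(z')=\sum_{z,a}x(z,a)p_z(z'|z,a).$$

A *flow* is a sequence of vectors $x_t\ge0$ with $Sx_{t+1}=Px_t$. Infinite flows with $Sx_0=p_0$ are exactly the state-action laws of policies: use the decision rules $\pi_t(a|z)\propto x_t(z,a)$.

We use the standard recurrent decomposition of an MDP (see [15]). Call $(z,a)$ *recurrent* if $y(z,a)>0$ for some $y\ge0$ with $Sy=Py$. Summing such vectors gives one, $y^\circ$, that is positive on all recurrent pairs. Let $\mathcal Z^\circ$ be the support of $Sy^\circ$. The rule $\pi^\circ(a|z)\propto y^\circ(z,a)$ defines a Markov chain on $\mathcal Z^\circ$ with a positive invariant measure, so this chain has no transient states.

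Call the cyclic subclasses of its irreducible classes *cells*. Choose a multiple $L$ of all the periods, and $\chi\in(0,1)$, such that the $L$-step transition probability between any two states of a cell is at least $\chi$. Since $\pi^\circ$ uses every recurrent pair, any $L$ steps along recurrent pairs end in the cell where they began.

A *block* is a flow $X=(x_0,\dots,x_{L-1})$. Write

$$\operatorname{in}X=Sx_0,\qquad\operatorname{out}X=Px_{L-1},\qquad\|X\|=\max_k\|x_k\|.$$

A block is *recurrent* if it is supported on recurrent pairs, and *closed* if $\operatorname{in}X=\operatorname{out}X$. A closed block is recurrent, because $y=\sum_kx_k$ satisfies $Sy=Py$. The next lemma is a form of Doeblin's coupling argument.

**Lemma 2.** *Let $Y$ be a recurrent block, and let $\mu\ge0$ be supported on $\mathcal Z^\circ$, with the same mass as $\operatorname{in}Y$ on each cell. Then some recurrent block $X$ has $\operatorname{in}X=\mu$ and*

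$$\|X-Y\|\le\|\mu-\operatorname{in}Y\|,\qquad\|\operatorname{out}X-\operatorname{out}Y\|\le(1-\chi)\|\mu-\operatorname{in}Y\|.$$

*Proof.* Split $Y=Y'+Y''$ by running its decision rules from $\min\{\mu,\operatorname{in}Y\}$ and from the deficit $(\operatorname{in}Y-\mu)_+$, respectively. Let $X''$ be generated by $\pi^\circ$ from the excess $(\mu-\operatorname{in}Y)_+$, and put $X=Y'+X''$.

On each cell $D$, the excess and the deficit have a common mass $\epsilon_D$, and $2\sum_D\epsilon_D=\|\mu-\operatorname{in}Y\|$. This gives the first bound. For $z\in D$,

$$\operatorname{out}X''(z)\ge\chi\epsilon_D\ge\chi\operatorname{out}Y''(z).$$

So $\operatorname{out}X-\operatorname{out}Y$ is the difference of the nonnegative vectors $\operatorname{out}X''-\chi\operatorname{out}Y''$ and $(1-\chi)\operatorname{out}Y''$. Each has mass $(1-\chi)\sum_D\epsilon_D$, which gives the second bound. □

**Lemma 3.** *There is a constant $C_0$, depending only on $p_z$, with the following property. For every policy, with laws $(x_t)$, and every $n\ge1$, some policy has laws $(x'_t)$ such that $x'_t=x_t$ for $t<nL$ and*

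$$\operatorname{dist}\big(x'_t,\ \operatorname{conv}\{x_s:s<2nL\}\big)\le C_0/n\quad\text{for all }t\ge0.$$

*Proof.* We transfer mass gradually from the given flow to a pool that tracks its running average. All implied constants depend only on $p_z$.

*Step 1: targets.* Let $X_j=(x_{jL},\dots,x_{jL+L-1})$ and $\mu_j=\operatorname{in}X_j$. For $j\ge n$, set $j^*=\min\{j,2n-1\}$ and

$$Y_j=\frac1n\sum_{i=n}^{j^*}X_i.$$

This is a block, and $\operatorname{out}Y_j-\operatorname{in}Y_j=(\mu_{j^*+1}-\mu_n)/n$ has norm at most $2/n$.

Hoffman's bound [16] states that the distance from a point to the nonempty solution set of a fixed finite linear system is at most a constant times the largest violation. Closed blocks form such a set, so there is a closed block within $O(1/n)$ of $Y_j$. In particular,

$$\operatorname{in}Y_j(\mathcal Z\setminus\mathcal Z^\circ)=O(1/n).\tag{8}$$

A closed block is a sum of closed blocks, one starting from each cell, because mass returns to its own cell after $L$ steps. Rescale the part starting from $D$ to have mass $\operatorname{in}Y_j(D)$. If that part is zero, use a multiple of the corresponding part of $(y^\circ,\dots,y^\circ)$. The total change is at most the sum of the mass discrepancies, which is $O(1/n)$. We obtain closed blocks $\hat Y_j$ with

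$$\|\hat Y_j-Y_j\|=O(1/n),\qquad\operatorname{in}\hat Y_j(D)=\operatorname{in}Y_j(D)\quad\text{for every cell }D.\tag{9}$$

*Step 2: the new flow.* At each time $jL$ with $n\le j<2n$, withdraw $\mu_j/n$ from the original flow. What remains in block $j\ge n$ is $(1-\frac{j^*-n+1}{n})X_j$. By (8) with $j=2n-1$, the mass withdrawn outside $\mathcal Z^\circ$ totals $O(1/n)$. Let this mass move arbitrarily from then on.

All other withdrawn mass joins the pool. Let $\phi_j$ be the state measure of the pool at time $jL$, including new arrivals. As long as the pool has used only recurrent pairs, $\phi_j$ is supported on $\mathcal Z^\circ$ and $\phi_j(D)=\operatorname{in}Y_j(D)$ for each cell. By (9) and induction, we may therefore move the pool in block $j$ according to Lemma 2, with target $\hat Y_j$.

*Step 3: the error.* Let $\delta_j=\|\phi_j-\operatorname{in}\hat Y_j\|$, so that $\delta_n\le2/n$. Since $\hat Y_j$ is closed and $\|Y_{j+1}-Y_j\|\le1/n$, Lemma 2 and (9) give

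$$\delta_{j+1}\le(1-\chi)\delta_j+\frac1n+\|\operatorname{in}\hat Y_{j+1}-\operatorname{in}\hat Y_j\|\le(1-\chi)\delta_j+O(1/n).$$

Hence $\delta_j=O(1/n)$ uniformly in $j$. Block $j$ of the new flow is thus within $O(1/n)$ of

$$\Big(1-\frac{j^*-n+1}{n}\Big)X_j+Y_j.$$

This is a convex combination of $X_n,\dots,X_{2n-1}$, since the first coefficient vanishes for $j\ge2n-1$. □

### C. Proof of Proposition 4

The lower bounds follow from $J(\pi)\ge R(\pi,\lambda,\rho)\ge p^*-\eta$.

*(a)* Lemma 3 gives a policy $\pi'$ with $J(\pi')\ge J(\pi)-H\gamma^{nL}$ and, for all $t$,

$$G_t(\pi')\le u:=\max_{s<2nL}v_s(\pi)+\bar gC_0/n.$$

Mixing in $\bar\pi$ with weight $u/(u+\xi)$ makes $\pi'$ feasible and costs at most $Hu/\xi$. Therefore

$$J(\pi)-p^*\le H\gamma^{nL}+\frac H\xi\Big(\max_{s<2nL}v_s(\pi)+\frac{\bar gC_0}n\Big).\tag{10}$$

Take $n=\lfloor\ln\rho/(4L\ln(1/\beta))\rfloor$. If $n=0$, then $\rho$ is bounded and $J\le H$ suffices. Otherwise $\beta^{-2nL}\le\rho^{1/2}$, so (7) gives $v_s(\pi)^2\le2(H+1)\rho^{-1/2}$ for $s<2nL$. The right side of (10) is then $O(1/\ln\rho)$.

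*(b)* Let $U=J(\pi)-R(\pi,\lambda,\rho)$ be the penalty. By (5),

$$p^*-\eta\le J(\pi)-U\le p^*+Q(\pi)-U,$$

so $Q(\pi)\le2Q(\pi)-U+\eta$. For every $v\ge0$,

$$2w_t\min\{1,v/\sigma\}-\tfrac\rho2\beta^tv^2\le2\min\Big\{w_t,\frac{w_t^2}{\sigma^2\rho\beta^t}\Big\}.$$

Summing over $t$, we obtain

$$J(\pi)-p^*\le Q(\pi)\le2\sum_t\min\Big\{w_t,\frac{w_t^2}{\sigma^2\rho\beta^t}\Big\}+\eta.\tag{11}$$

Suppose that $\beta>\theta^2$. We have $w_t=O((1+t)\max\{\gamma,\theta\}^t)$ and $\beta>\gamma^2$. Hence $\sum_tw_t^2/\beta^t<\infty$, and the sum in (11) is $O(1/\rho)$.

Suppose that $\beta\le\theta^2$. Then $\gamma<\theta$, so $w_t=O(\theta^t)$. Splitting the sum at $T=\lceil\ln\rho/\ln(\theta/\beta)\rceil$ bounds it by a constant times

$$\rho^{-1}\sum_{t<T}(\theta^2/\beta)^t+\theta^T.$$

This is $O(\rho^{-1}\ln\rho)$ if $\beta=\theta^2$, and $O(\theta^T)=O(\rho^{-\alpha})$ if $\beta<\theta^2$.

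*(c)* The uniformly randomized policy induces an irreducible chain, so every pair is recurrent. Every transition then moves from a cell to the next cell in the cycle. The mass of each cell at each time is therefore the same under all policies.

Follow $\pi$ before time $s$. From then on, apply Lemma 2 repeatedly, with the successive blocks of $\bar\pi$ from time $s$ as targets. At time $s+k$, the resulting law is within $2(1-\chi)^{\lfloor k/L\rfloor}$ of that of $\bar\pi$. Assumption 2 holds with

$$b_k=-\xi+2\bar g(1-\chi)^{\lfloor k/L\rfloor},$$

where $b_0>0$ because $\xi\le\bar g$. □

### D. Proof of Proposition 5

Each example starts in a state $o$ that is never revisited. One of the two actions at $o$ earns reward $1$, and all other rewards are zero. Thus $J$ equals the probability $p$ of taking that action. Where no choice is described, the two actions are identical.

*(a)* At $o$, let $g=-1$. The unrewarded action leads to an absorbing state with $g=-1$, and the rewarded action leads to a state $u$. At $u$ the agent may stay, with $g=1$, or leave, with $g=0$. Leaving leads to an absorbing state with $g=1$. The choice $p=0$ has margin $1$.

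Let $f_t$ be the unconditional probability of leaving $u$ at time $t$. Then $G_t=2p-1-f_t$ for $t\ge1$. Since $\sum_tf_t\le1$, feasibility is possible exactly when $p\le1/2$, so $p^*=1/2$.

Now take $p=\frac12+\frac1{4T}$ and $f_t=\frac1{2T}$ for $1\le t\le T$. There is no violation up to time $T$, and $v_t\le1$ afterwards. For $\lambda\le\rho$,

$$d(\lambda,\rho)-p^*\ge\frac1{4T}-\frac{2\rho\beta^T}{1-\beta}.$$

Choose $T=\lceil2\ln\rho/\ln(1/\beta)\rceil$, so that the last term is $O(1/\rho)$.

*(b)* Fix $T\ge1$ and put $\zeta=\max\{\xi,|b_\infty|\}$. The MDP is as follows.

- At $o$, $g=-\zeta$. The unrewarded action leads to an absorbing state with $g=-\zeta$, and the rewarded action leads to $u_1$.
- At $u_t$ with $t<T$, the agent may *continue* to $u_{t+1}$, with $g=0$, or *recover*, moving to $\tilde u_1$ with $g=b_0$. At $u_T$ it must recover.
- The state $\tilde u_k$ has $g=b_k$ and leads to $\tilde u_{k+1}$. If $(b_k)$ is eventually constant, this chain may end in an absorbing state.

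The unrewarded action verifies Assumption 1. Taking it at $o$ and recovering at every $u_t$ verifies Assumption 2.

By (4), every policy satisfies

$$\sum_{t\ge1}\theta^{t-1}G_t=-\frac{(1-p)\zeta}{1-\theta}.$$

Fix $k$ with $b_k<0$. Every policy has $G_{T+k}\le b_k$. For a feasible policy all terms of the sum are nonpositive, so $\theta^{T+k-1}|b_k|\le(1-p)\zeta/(1-\theta)$. Hence

$$p^*\le1-c_0\theta^T,\tag{12}$$

with $c_0>0$ independent of $T$. Let $\pi_T$ be the policy that takes the reward and continues until $u_T$. Its return is $1$, and its penalty at $\lambda=0$ is at most $K\rho\beta^T$, where $K=b_0^2/(2(1-\beta))$.

If $\beta<\theta^2$, take the least $T$ with $K\rho\beta^T\le c_0\theta^T/2$. Then $d(0,\rho)-p^*\ge c_0\theta^T/2\ge c\rho^{-\alpha}$.

If $\beta>\theta^2$, take $T=1$ and mix an optimal policy with $\pi_1$, giving the latter weight $\epsilon$. Then $d(0,\rho)-p^*\ge c_0\theta\epsilon-K\rho\epsilon^2$. Choose $\epsilon=c_0\theta/(2K\rho)$.

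If $\beta=\theta^2$, take $p=1$ and recover at a random time with distribution function

$$F_t=(t/T)\,\theta^{T-t},\qquad0\le t\le T.$$

Set $F_t=0$ for $t<0$ and $F_t=1$ for $t>T$. With $\Delta_k=b_{k-1}-b_k\ge0$, we have

$$G_t=b_0F_t-\sum_{k\ge1}\Delta_kF_{t-k}\qquad(t\ge1).$$

By (3) and (4), $\sum_k\Delta_k\theta^k=b_0$. For $1\le t\le T$, the inequality $F_{t-k}\ge\frac{t-k}T\theta^{T-t+k}$ holds for every $k\ge1$, and so

$$G_t\le\frac{\theta^{T-t}}T\sum_{k\ge1}k\Delta_k\theta^k.$$

Also $G_t\le G_T$ for $t>T$. The penalty is therefore at most $K'\rho\theta^{2T}/T$, with $K'$ independent of $T$. Take the least $T$ with $K'\rho\theta^T/T\le c_0/2$. Then $T$ has order $\ln\rho$, and $\theta^T$ has order $T/\rho$. By (12),

$$d(0,\rho)-p^*\ge c_0\theta^T/2\ge c\rho^{-1}\ln\rho.$$

*(c)* Choose $\tau\in(\beta,\theta)$ and put $\delta=(\theta-\tau)/(1-\theta)$. The states other than $o$ are the numbers $-1$ and $\delta$. The action $a\in\{-1,\delta\}$ is the next state, and $\delta$ is the rewarded action at $o$. Let $g(o,\cdot)=\tau-1$, and let $g(z,a)=z-\tau a$ otherwise.

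Always choosing $-1$ verifies both assumptions, with $\xi=1-\tau$, $b_0=\delta+\tau$ and $b_k=\tau-1$ for $k\ge1$. The root of (4) is $(\delta+\tau)/(1+\delta)=\theta$.

The means $y_t=\mathbb E[z_t]$, $t\ge1$, can be any sequence in $[-1,\delta]$, and

$$J=\frac{1+y_1}{1+\delta},\qquad G_t=y_t-\tau y_{t+1}.$$

Feasibility forces $y_1\le\tau^t\delta$ for all $t$, and $y\equiv0$ is feasible. So $p^*=1/(1+\delta)$. The sequence $y_t=\delta\tau^{\max\{T-t,0\}}$ gains $\delta\tau^{T-1}/(1+\delta)$ over $p^*$. It has no violation before time $T$, so its penalty is $O(\beta^T)$. Since $\beta<\tau$, we get $d(\lambda,\rho)>p^*$. Every maximizer therefore has $v_s>0$ for some $s\ge1$.

Suppose that a maximizer had $v_t<\delta(1-\tau)$ for all $t$. Then $y_t\le v_t+\tau\delta<\delta$ for all $t\ge1$. For $s'>s$ and small $\epsilon>0$, we may thus add $\epsilon\tau^{s-t}$ to $y_t$ for $s<t\le s'$. This lowers $G_s$ by $\epsilon$ and raises $G_{s'}$ by $\epsilon\tau^{s-s'}$, leaving $J$ and the other constraints unchanged. The right derivative of the penalty at $\epsilon=0$ is at most

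$$-\beta^s(\lambda+\rho v_s)+\tau^s(\beta/\tau)^{s'}(\lambda+\rho\delta).$$

This is negative for large $s'$, contradicting maximality. So we may take $c=\delta(1-\tau)$.

*(d)* We encode a rotation in a Markov chain, a device familiar from work on the Skolem and positivity problems [17]. For $h\in(0,1)$, write $1-h+he^{2\pi i/3}=\omega e^{i\psi}$. Here $\omega\in(0,1)$, and $h\mapsto\psi$ is a homeomorphism onto $(0,2\pi/3)$.

At $o$, let $g=-1$. The rewarded action leads to state $0$ of the cycle $\{0,1,2\}$. State $j$ has $g=-\cos(2\pi j/3)$, and it moves to $j+1$ modulo $3$ with probability $h$ and stays otherwise. The unrewarded action leads to a state with $g=-1$. That state persists with probability $\omega$ and otherwise moves to an absorbing state with $g=0$. Then

$$G_{t+1}=-\omega^t\big(p\cos(t\psi)+1-p\big),$$

so $p=0$ is strictly feasible at every time.

If $\psi/2\pi$ is irrational, then $\inf_t\cos(t\psi)=-1$ and $p^*=1/2$. If $\psi/2\pi$ is rational with odd denominator, then $\min_t\cos(t\psi)>-1$, so $d(\rho,\rho)\ge p^*>1/2$ for all $\rho$.

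As a supremum of continuous functions of $\psi$, the value $d(\rho,\rho)$ is lower semicontinuous in $\psi$. For each integer $n$, the set

$$\{\psi:\ d(\rho,\rho)>\tfrac12+\varepsilon(\rho)\text{ for some }\rho\ge n\}$$

is therefore open. It is dense, since it contains every $\psi$ for which $\psi/2\pi$ is rational with odd denominator. By Baire's theorem, the intersection of these sets contains some $\psi$ with $\psi/2\pi$ irrational. This $\psi$ gives the required MDP. □

## References

[1] J. Li, D. Fridovich-Keil, S. Sojoudi, and C. J. Tomlin. "Augmented Lagrangian method for instantaneously constrained reinforcement learning problems". *IEEE Conference on Decision and Control*. 2021.

[2] E. Altman. *Constrained Markov decision processes*. CRC Press, 1999.

[3] S. Paternain et al. "Constrained reinforcement learning has zero duality gap". *Advances in Neural Information Processing Systems*. 2019.

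[4] M. Lu, M. Q. Lin, M. Chen, and S. Vaswani. "Augmented Lagrangian method for last-iterate convergence for constrained MDPs". *arXiv:2605.11694* (2026).

[5] J. Ding, S. Gao, A. Del Prete, and M. Saveriano. "PPO-EAL: Exact augmented Lagrangian proximal policy optimization for safe robotic control". *arXiv:2606.27861* (2026).

[6] P.-F. Massiani, S. Heim, F. Solowjow, and S. Trimpe. "Safe value functions". *IEEE Transactions on Automatic Control* (2023).

[7] M. El Chamie and B. Açıkmeşe. "Finite-horizon Markov decision processes with state constraints". *arXiv:1507.01585* (2015).

[8] D. B. Brown and J. Zhang. "Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality". *Operations Research* 70.5 (2022).

[9] M. L. Weitzman. "Duality theory for infinite horizon convex models". *Management Science* 19.7 (1973).

[10] S. Dasgupta and T. Mitra. "Characterization of intertemporal optimality in terms of decentralizable conditions: The discounted case". *Journal of Economic Theory* 45 (1988).

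[11] R. E. Strauch. "Negative dynamic programming". *Annals of Mathematical Statistics* 37 (1966).

[12] D. P. Bertsekas. *Constrained optimization and Lagrange multiplier methods*. Academic Press, 1982.

[13] E. Hazan et al. "Provably efficient maximum entropy exploration". *International Conference on Machine Learning*. 2019.

[14] K. Fan. "Minimax theorems". *Proceedings of the National Academy of Sciences* 39 (1953).

[15] K. W. Ross and R. Varadarajan. "Multichain Markov decision processes with a sample path constraint: A decomposition approach". *Mathematics of Operations Research* 16 (1991).

[16] A. J. Hoffman. "On approximate solutions of systems of linear inequalities". *Journal of Research of the National Bureau of Standards* 49 (1952).

[17] S. Akshay, T. Antonopoulos, J. Ouaknine, and J. Worrell. "Reachability problems for Markov chains". *Information Processing Letters* 115 (2015).
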